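# Sharp limits on the conditioning of degree-banded spectral methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ultraspherical spectral method discretizes ordinary differential equations by almost banded matrices that are well-conditioned after diagonal scaling. We determine how much of this survives for the Dirichlet Poisson problem in higher dimensions. On the $d$-dimensional cube, consider all polynomial bases that satisfy the boundary condition, are graded by total degree into levels $0,\dots,n$, and have mass and stiffness matrices coupling only levels at most $b$ apart. For $2d\le b\le n$, the smallest condition number of the stiffness matrix over all such bases has exact order $(n/b)^{2d-2}$. We also show that every two-sided diagonal scaling of the boundary-bordered tensor-product ultraspherical matrix has condition number at least of order $n^{2d-2}$. On any convex polygon, the condition number of a Galerkin method of fixed bandwidth cannot be $o(n^2)$. For a consistent nonsymmetric banded scheme with a polynomially bounded basis, it cannot be $o(n)$. Both exponents are attained on the square.

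## 1. Introduction

Sparsity and good conditioning are the two properties most often sought in the linear systems of a spectral method. For ordinary differential equations, Olver and Townsend [13] showed that one method can have both. They obtained almost banded matrices by expanding derivatives in ultraspherical polynomials, and proved that a diagonal preconditioner bounds the condition number in a suitable norm. They also raised the question of extending the method to rectangles and triangles. Its sparsity has since been carried over to both [14, 17]. We show that bounded condition numbers cannot be carried over together with the band structure, and on the cube we find the exact rate of exchange between the two.

Our model problem is
$$-\Delta u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.1}$$
where $\Omega$ is the cube $(-1,1)^d$ or a convex polygon. Let $\omega$ be a product of affine functions that are positive in $\Omega$, one vanishing on each face. Let $\Pi_n$ denote the polynomials of total degree at most $n$, and set $V_n=\omega\Pi_n$, with $V_n=\{0\}$ for $n<0$. The union $V$ of these spaces consists of all polynomials that vanish on $\partial\Omega$, and it is dense in $H^1_0(\Omega)$. We write $(u,v)$ for the $L^2$ inner product, $a(u,v)=(\nabla u,\nabla v)$ and $\|u\|_a^2=a(u,u)$.

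**Definition 1.1.** A basis $\{\varphi_\alpha\}$ of $V_n$, or of $V$, is *graded* if its members have levels $\ell(\alpha)=0,1,\dots$ such that those of level at most $j$ form a basis of $V_j$. It is *$b$-banded* if, in addition,
$$(\varphi_\alpha,\varphi_\beta)=a(\varphi_\alpha,\varphi_\beta)=0\qquad\text{whenever }|\ell(\alpha)-\ell(\beta)|>b .$$

The two conditions correspond to the bandedness of conversion and of differentiation in [13]. The blocks inside the band may be dense, and no tensor-product structure is assumed.

For example, products of integrated Legendre polynomials form a $4$-banded basis on the square. After normalization, their stiffness matrix $K=(a(\varphi_\alpha,\varphi_\beta))$ has $2$-norm condition number $\kappa(K)\le 10(n+1)^2$. Gram–Schmidt orthogonalization gives $\kappa(K)=1$, but fills in the mass matrix. One might hope that a better basis keeps the band and removes the growth. We prove the following.

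1. On the cube, for $2d\le b\le n$,
$$\inf\{\kappa(K):\ b\text{-banded graded bases of }V_n\}\asymp (n/b)^{2d-2}, \tag{1.2}$$
with constants depending only on $d$. For $d\ge2$, a bounded condition number therefore needs a bandwidth proportional to $n$. The lower bound extends to redundant families that include some arbitrary functions.
2. The tensor-product ultraspherical matrix with bordered Dirichlet conditions has condition number at least $c\,n^{2d-2}$ under all diagonal scalings of its rows and columns.
3. On a convex polygon, with $b$ fixed, the Galerkin condition number is not $o(n^2)$. For consistent nonsymmetric banded schemes with polynomially bounded bases, the condition number is not $o(n)$. Both exponents are sharp on the square.

The main step towards (1.2) is to find polynomials that every banded basis must treat alike. A basis function of high level is orthogonal to both $V_j$ and $\Delta V_j$ for small $j$. We construct a load whose component at each level $j$ lies in $V_j+\Delta V_j$. Each basis function then sees only $O(b)$ levels of this load, however the basis was chosen.

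Section 2 expresses the energy in terms of coefficients, and section 3 proves (1.2). Section 4 treats boundary bordering and section 5 treats polygons. We close with some open questions.

**Remark.** Bandedness here always refers to total degree, in a single polynomial space on $\Omega$. We make no claim about other sparsity patterns, mapped or piecewise bases, or the cost and accuracy of direct solvers.

### 1.1. Existing techniques

**1.1.1. Sparse methods in higher dimensions.** Shen [15] used integrated Legendre polynomials to build sparse Galerkin solvers. The ultraspherical method was extended to rectangles in [17], to triangles in [14], and to spectral elements in [6].

Dimension alone is no obstacle to good conditioning. On the unit ball, take $\omega=1-|x|^2$ and multiply it by the orthogonal polynomials for the weight $\omega$. Since $p\mapsto\Delta(\omega p)$ does not raise the degree, different levels are $a$-orthogonal. Orthonormalizing within each level gives a $2$-banded basis with $\kappa(K)=1$; compare [18].

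**1.1.2. Condition numbers of particular bases.** Maitre and Pourquier [11] found the growth $n^{4d-4}$ for the tensor-product integrated Legendre basis, and $n^{2d-2}$ after diagonal scaling. Olsen and Douglas [12] conjectured a lower bound on the conditioning of $p$-version matrices that would hold regardless of the basis. Hu, Guo and Katz [9] disproved it.

The result of [11] is the closest predecessor of (1.2). It concerns one basis, whereas (1.2) concerns all banded bases and all bandwidths. In particular, (1.2) shows that the rate in [11] is optimal at every fixed bandwidth. We know of no earlier lower bound of this kind.

**1.1.3. Well-conditioned bases and preconditioners.** Bounded condition numbers can be obtained by leaving the banded class. Examples include wavelets in the coefficient index [2] and diagonalization of collocation matrices [10].

Canuto, Simoncini and Verani [4] orthonormalized the integrated Legendre basis on the square and then compressed the change of basis. When they compressed by diagonals, they observed numerically that a fixed proportion of the diagonals had to be kept. Equation (1.2) shows that every degree-banded change of basis has this limitation. The angles between levels of the integrated Legendre basis are estimated in [3].

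**1.1.4. Decay of inverses.** A well-conditioned banded matrix has a rapidly decaying inverse [5]. Section 5 sets this principle against the classical corner singularities of (1.1) [8]. Comparing successive truncations avoids the logarithmic loss that comes from using the decay estimate directly.

## 2. Legendre polynomials and the energy on the cube

In sections 2–4, $\Omega=(-1,1)^d$, and $c,C$ denote positive constants that depend only on $d$. The norm of a vector or array is the Euclidean norm.

### 2.1. The integrated Legendre basis

Let $L_k$ be the Legendre polynomial with $L_k(1)=1$, and put
$$\eta_k=L_k-L_{k+2},\qquad \psi_k=\tfrac12L_{k+1}',\qquad k\ge0 .$$
We have $\eta_k(\pm1)=0$, $\eta_k'=-(2k+3)L_{k+1}$ and $(L_k,L_k)=2/(2k+1)$. Integration by parts shows that $\{\eta_k\}$ and $\{\psi_k\}$ are biorthonormal.

For a multi-index $k$, let $\eta_k$ and $\psi_k$ be the tensor products, and write $|k|=k_1+\dots+k_d$. The $\eta_k$, with levels $|k|$, form a $2d$-banded graded basis. The coefficients of $w\in H_0^1(\Omega)$ in this basis are $\hat w_k=(w,\psi_k)$. We set $\hat w_k=0$ if some $k_l<0$.

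Define the differences and weights
$$(\delta_l y)_k=y_k-y_{k-2e_l},\qquad \delta^{(i)}=\prod_{l\ne i}\delta_l,\qquad \rho_i(k)=\frac{2^d(2k_i+3)}{\prod_{l\ne i}(2k_l+1)} .$$
Expanding $\partial_iw$ in Legendre polynomials gives
$$\|\partial_iw\|_{L^2}^2=\sum_{k\in\mathbb N_0^d}\rho_i(k)\,(\delta^{(i)}\hat w)_k^2 . \tag{2.1}$$
This is immediate for $w\in V$, and it extends to $H^1_0(\Omega)$ by density and Parseval's identity.

### 2.2. Two one-dimensional facts

Every sequence $y$ with $y_{-1}=y_{-2}=0$ satisfies
$$\sum_{k=0}^n\frac{y_k^2}{2k+1}\le (n+1)^2\sum_{k=0}^n\frac{(y_k-y_{k-2})^2}{2k+1}. \tag{2.2}$$
Indeed, if $\Sigma$ is the sum on the right, then telescoping and Cauchy–Schwarz give $y_k^2\le(k+1)^2\Sigma$ for $k\le n$.

Next, let $y$ be a multiple of the ultraspherical polynomial $C_k^{(\lambda)}$. Differentiating its differential equation $p$ times gives
$$(2p+2\lambda+1)\,y^{(p+1)}(1)=(k-p)(k+p+2\lambda)\,y^{(p)}(1). \tag{2.3}$$
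The case $\lambda=\frac12$ shows that $\psi_k^{(p)}(1)$ is a polynomial in $k$ of degree $2p+2$.

## 3. The optimal condition number on the cube

In one dimension, the normalized $\eta_k$ are $2$-banded and $a$-orthonormal, which proves (1.2). We assume from now on that $d\ge2$.

### 3.1. Balanced arrays

Call an array $\gamma$ on $\mathbb Z^d$ *balanced* if it has finite support in $(2\mathbb N_0)^d$ and
$$\sum_{m\in\mathbb Z}\gamma_{k+2m(e_i-e_l)}\,q(m)=0$$
for all $k$, all $i\ne l$, and all polynomials $q$ of degree at most $8$.

**Lemma 3.1.** *If $\gamma$ is balanced, then for every $j$,*
$$f_j:=\sum_{|k|=j}\gamma_k\psi_k\ \in\ V_j+\Delta V_j .$$

*Proof.* The polynomial $f_j$ is even in each variable. Let $g_i$ be its restriction to $x_i=1$, regarded as a polynomial independent of $x_i$.

Fix $l\ne i$ and $p\le2$, and evaluate $\partial_l^pg_i$ at $x_l=1$. Once the indices other than $k_i$ and $k_l$ are fixed, the sum runs along a line $k_i+k_l=\text{const}$. On this line, $\psi_{k_i}(1)\psi_{k_l}^{(p)}(1)$ is a polynomial of degree at most $8$, by (2.3). The sum therefore vanishes. By evenness, $g_i$ is divisible by $(1-x_l^2)^3$ for every $l\ne i$.

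Now set
$$v=\frac18\sum_{i=1}^d(1-x_i^2)^2g_i ,$$
which vanishes on $\partial\Omega$. The Laplacian of the $i$th term is
$$\tfrac18(12x_i^2-4)g_i+\tfrac18(1-x_i^2)^2\Delta g_i .$$
It equals $g_i$ on the faces $x_i=\pm1$, and it vanishes on all other faces. Hence $f_j-\Delta v$ vanishes on $\partial\Omega$. Both $v$ and $f_j-\Delta v$ have degree at most $j+4\le j+2d$, so both belong to $V_j$. ∎

Balanced arrays can also be slowly varying.

**Lemma 3.2.** *There is an $s_0=s_0(d)\ge2$ with the following property. For every even $s\ge s_0$ there is a nonzero balanced array $\beta$ such that $\beta$ and all $\delta^{(i)}\beta$ are supported in $(0,s)^d$, and*
$$\|\delta^{(i)}\beta\|\le Cs^{1-d}\|\beta\|,\qquad 1\le i\le d .$$

*Proof.* Fix a nonzero $G\in C_c^\infty((0,1)^d)$, and let $\tau_{il}$ be the shift of the index by $2(e_i-e_l)$. On $(2\mathbb Z)^d$ define
$$\beta=\prod_{i<l}(\tau_{il}-I)^9\,G(\cdot/s),$$
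and set $\beta=0$ elsewhere. The support conditions hold for large $s$. Summation by parts shows that $\beta$ is balanced.

Let $\nu=9d(d-1)/2$ and $H=\prod_{i<l}(\partial_i-\partial_l)^9G$. Taking Fourier transforms shows that $H\neq0$. Write each difference as an integral of a derivative. Then, uniformly in even $k$,
$$(s/2)^\nu\beta_k=H(k/s)+O(1/s),\qquad |(\delta^{(i)}\beta)_k|\le Cs^{-\nu-d+1}.$$
By Riemann sums, the first estimate gives $\|\beta\|^2\ge cs^{d-2\nu}$ for large $s$. The second gives $\|\delta^{(i)}\beta\|^2\le Cs^{d-2\nu-2d+2}$. ∎

### 3.2. The lower bound

Call $\varphi$ *$b$-local* if, for some $j\le n$,
$$\varphi\in V_j\qquad\text{and}\qquad (\varphi,v)=a(\varphi,v)=0\ \text{ for all }v\in V_{j-b-1}.$$
Every member of a $b$-banded graded basis of $V_n$ is $b$-local. This is the only property that the proof uses.

**Theorem 3.3.** *Let $d\ge2$, $n,b\ge1$ and $r\ge0$. Let $\Phi$ be a finite family in $H^1_0(\Omega)$ whose span contains $V_n$, and suppose that all but at most $r$ of its members are $b$-local. Then the largest and the smallest nonzero eigenvalues of its stiffness matrix satisfy*
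$$\frac{\lambda_{\max}}{\lambda_{\min}}\ \ge\ c\left(\frac{n}{b\,(r+1)^{1/d}}\right)^{2d-2}.$$

*Proof.* Let $X$ be the span of $\Phi$. The operator $z\mapsto\sum_\varphi a(z,\varphi)\varphi$ is invertible on $X$, and its eigenvalues are the nonzero eigenvalues of the stiffness matrix. Thus
$$\lambda_{\min}\|z\|_a^2\le\sum_{\varphi\in\Phi}a(z,\varphi)^2\le\lambda_{\max}\|z\|_a^2,\qquad z\in X. \tag{3.1}$$
We construct a functional that is large on $X$ but small on the local functions.

*The functional.* Let $s$ be the largest even integer not exceeding $n/(8d(r+1)^{1/d})$. If $s<s_0$, the claim follows from $\lambda_{\max}\ge\lambda_{\min}$ by decreasing $c$. Otherwise $s\ge n/(16d(r+1)^{1/d})$, and the box $[n/(2d),n/d]^d$ contains $r+1$ disjoint translates of $(0,s)^d$ by even vectors.

Take a nonzero linear combination $\gamma$ of the corresponding translates of $\beta$ such that
$$F(w):=\sum_k\gamma_k\hat w_k$$
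vanishes on the exceptional members of $\Phi$. This is possible because there are at most $r$ conditions. The array $\gamma$ is balanced. Disjointness of the supports gives $\|\delta^{(i)}\gamma\|\le Cs^{1-d}\|\gamma\|$.

The polynomial $y=\sum_k\gamma_k\eta_k$ lies in $V_n$, and $F(y)=\|\gamma\|^2$. Since $\rho_i\le Cn^{2-d}$ on the box, (2.1) gives
$$\|y\|_a^2\le Cn^{2-d}s^{2-2d}\|\gamma\|^2 .$$
Let $z\in X$ represent $F$ on $X$ in the inner product $a$. Then
$$\|z\|_a^2\ge \frac{F(y)^2}{\|y\|_a^2}\ge c\,n^{d-2}s^{2d-2}\|\gamma\|^2. \tag{3.2}$$

*Its size on local functions.* For $J\ge0$, let $W_J$ be the space of $w\in V_n\cap V_{Jb}$ that are orthogonal to $V_{(J-2)b}$ in both inner products. Every $b$-local function belongs to some $W_J$.

Fix $w\in W_J$. We have $F(w)=\sum_j(f_j,w)$, with $f_j$ as in Lemma 3.1. That lemma and Green's formula give $(f_j,w)=0$ for $j\le(J-2)b$. Also $\hat w_k=0$ for $|k|>Jb$. Therefore
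$$F(w)=\sum_{k\in I_J}\gamma_k\hat w_k,\qquad I_J=\{k\in\operatorname{supp}\gamma:\ (J-2)b<|k|\le Jb\}. \tag{3.3}$$

For $k\in I_J$, telescoping in the directions $2,\dots,d$ gives
$$\hat w_k=(-1)^{d-1}\sum_{m\in\{1,\dots,b\}^{d-1}}(\delta^{(1)}\hat w)_{k+2(0,m)}, \tag{3.4}$$
because every other boundary term has level at least $|k|+2b>Jb$.

Any index $k'$ that contributes to (3.4) has $k_1'\ge n/(2d)$ and $k_l'\le n+2$ for all $l$. Hence $\rho_1(k')\ge cn^{2-d}$. Minkowski's inequality and (2.1) now yield
$$\sum_{k\in I_J}\hat w_k^2\le Cb^{2d-2}n^{d-2}\|w\|_a^2 .$$
Let $z_J\in W_J$ represent $F$ on $W_J$. By (3.3) and Cauchy–Schwarz,
$$\|z_J\|_a^2\le Cb^{2d-2}n^{d-2}\sum_{k\in I_J}\gamma_k^2. \tag{3.5}$$

*Comparison.* Each $\varphi\in\Phi$ satisfies either $F(\varphi)=0$ or $F(\varphi)=a(z_J,\varphi)$ for some $J$. Each index $k$ lies in at most two of the sets $I_J$. Using both sides of (3.1), and then (3.5), we obtain
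$$\lambda_{\min}\|z\|_a^2\le\sum_{\varphi\in\Phi}F(\varphi)^2\le\lambda_{\max}\sum_J\|z_J\|_a^2\le C\lambda_{\max}\,b^{2d-2}n^{d-2}\|\gamma\|^2 .$$
Together with (3.2), this gives $\lambda_{\max}/\lambda_{\min}\ge c(s/b)^{2d-2}$. ∎

**Remark.** The exceptional functions may be a coarse space or a set of corner singularities. At fixed $b$, a bounded condition number requires at least of order $n^d$ of them. By eigenvalue interlacing, the case $r=0$ also applies to any larger basis that contains a $b$-banded graded basis of $V_n$. This includes tensor-product truncations.

### 3.3. A basis that attains the bound

Let $K_\eta$ be the stiffness matrix of $\{\eta_k\}_{|k|\le n}$. We first turn preconditioners into bases.

**Lemma 3.4.** *Let $Q$ be symmetric positive definite, with $Q_{kk'}=0$ whenever $|k|$ and $|k'|$ differ by more than $m$. Then $V_n$ has an $(m+2d)$-banded graded basis whose stiffness matrix is similar to $QK_\eta$.*

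*Proof.* Order the indices by level, and factor $Q=UU^\top$ with $U$ upper triangular. For $k$ preceding $k'$,
$$U_{kk'}U_{k'k'}=Q_{kk'}-\sum_{k''\text{ after }k'}U_{kk''}U_{k'k''}.$$
Downward induction on $k'$ shows that $U_{kk'}=0$ whenever $|k'|-|k|>m$. The functions $\varphi_{k'}=\sum_kU_{kk'}\eta_k$ therefore form an $(m+2d)$-banded graded basis. Their stiffness matrix is $U^\top K_\eta U=U^{-1}(QK_\eta)U$. ∎

By Theorem 3.3, multiplication by such a $Q$ always leaves a ratio of extreme eigenvalues of at least $c(n/(m+2d))^{2d-2}$. To match this bound, we apply the additive Schwarz construction [16] to overlapping ranges of levels.

**Theorem 3.5.** *For $2d\le b\le n$, every $b$-banded graded basis of $V_n$ has $\kappa(K)\ge c(n/b)^{2d-2}$, and some such basis has $\kappa(K)\le C(n/b)^{2d-2}$.*

*Proof.* The lower bound is Theorem 3.3 with $r=0$.

For the upper bound, put $h=\lfloor b/2\rfloor-d+1$. Then $1\le h\le n$ and $2h-2+2d\le b\le(2d+1)h$. For $J\ge0$, let
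$$X_J=\operatorname{span}\{\eta_k:\ |k|\le n,\ (J-1)h<|k|<(J+1)h\}.$$
Let $P_J$ be the $a$-orthogonal projection onto $X_J$, and set $P=\sum_JP_J$.

The matrix of $P$ in the basis $\{\eta_k\}$ is $QK_\eta$. Here $Q$ is the sum of the inverses of the stiffness matrices of the $X_J$, each padded with zeros. This $Q$ satisfies the hypothesis of Lemma 3.4 with $m=2h-2$. It therefore suffices to bound the spectrum of $P$.

The spaces $X_J$ and $X_{J'}$ are $a$-orthogonal when $|J-J'|\ge2d+1$. Thus $P$ is a sum of $2d+1$ orthogonal projections, and its eigenvalues are at most $2d+1$.

To bound the eigenvalues from below, choose $\chi\in C_c^\infty(-1,1)$ with $\sum_{J\in\mathbb Z}\chi(t-J)=1$. Put $\chi_J(k)=\chi((k_1+\dots+k_d)/h-J)$. Split $w\in V_n$ as $\sum_Jw_J$, where $w_J\in X_J$ has coefficients $\chi_J\hat w$. Repeated use of
$$\delta_l(\chi_J y)_k=\chi_J(k-2e_l)(\delta_ly)_k+(\delta_l\chi_J)(k)\,y_k$$
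gives
$$\delta^{(i)}(\chi_J\hat w)=\sum_{S\subset\{1,\dots,d\}\setminus\{i\}}\theta_{J,S}\prod_{l\notin S\cup\{i\}}\delta_l\,\hat w ,$$
where $\theta_{J,S}$ is a shift of $\prod_{l\in S}\delta_l\chi_J$. We have $|\theta_{J,S}|\le Ch^{-|S|}$, and at each $k$ this factor is nonzero for at most $2d+1$ values of $J$.

The array multiplying $\theta_{J,S}$ vanishes when $k_l>n$ for some $l\in S$. We may therefore restore each missing difference by (2.2), at the cost of a factor $(n+1)^2$ in the weighted sum of squares. By (2.1),
$$\sum_J\|w_J\|_a^2\le C\sum_{p=0}^{d-1}\Big(\frac{n+1}{h}\Big)^{2p}\|w\|_a^2\le \Lambda\|w\|_a^2,\qquad \Lambda=C(n/b)^{2d-2}.$$
Finally,
$$\|w\|_a^2=\sum_Ja(P_Jw,w_J)\le a(Pw,w)^{1/2}\Lambda^{1/2}\|w\|_a ,$$
so the eigenvalues of $P$ are at least $1/\Lambda$. ∎

## 4. Boundary bordering and diagonal preconditioners

The method of [13] is nonsymmetric and has dense boundary rows, so it needs a separate argument. Represent $u$ by its tensor-product Chebyshev coefficients, of degree at most $n$ in each variable.

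Let $D$ and $S$ be the $(n-1)\times(n+1)$ matrices that send the Chebyshev coefficients of a univariate polynomial $y$ to the $C^{(2)}$ coefficients, of index $0,\dots,n-2$, of $y''$ and $y$ respectively. They are sections of the operators $\mathcal D_2$ and $\mathcal S_1\mathcal S_0$ of [13]. From the formulas there,
$$D_{j,j+2}=2(j+2),\qquad S_{j,j+2}=-\frac{j+2}{(j+1)(j+3)}, \tag{4.1}$$
and $D$ has no other nonzero entries.

The bordered discretization of the Laplacian is
$$A_n=\begin{pmatrix}B\\ L\end{pmatrix},\qquad L=\sum_{i=1}^dS\otimes\cdots\otimes S\otimes \underset{i}{D}\otimes S\otimes\cdots\otimes S .$$
We allow $B$ to be any matrix that annihilates the coefficient vectors of polynomials vanishing on $\partial\Omega$. Redundant boundary rows are permitted, so we define $\kappa(A)=\|A\|/\min_{\|\mathbf x\|=1}\|A\mathbf x\|$.

The following lemma uses the description of tau eigenvalues by repeated differentiation, as in [7].

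**Lemma 4.1.** *For all sufficiently large $n$ there are $t\in\mathbb C$ with $|t|\le Cn^{-4}$ and a nonzero polynomial $y$ of degree $n$ with $y(\pm1)=0$, whose Chebyshev coefficients satisfy $S\mathbf y=tD\mathbf y$.*

*Proof.* For any $t$, the polynomial $y=\sum_{m\ge0}t^m(C_n^{(2)})^{(2m)}$ satisfies $y-ty''=C_n^{(2)}$. Hence $S\mathbf y=tD\mathbf y$. Since $y$ is even or odd, we need only arrange that $y(1)=0$.

By (2.3), $y(1)=C_n^{(2)}(1)E_n(n^4t)$, where
$$E_n(z)=\sum_{0\le m\le n/2}z^m\prod_{p=0}^{2m-1}\frac{(n-p)(n+p+4)}{n^2(2p+5)} .$$
Each factor is at most $5/(2p+5)$. By dominated convergence, $E_n$ converges locally uniformly to
$$E(z)=\sum_{m\ge0}z^m\prod_{p=0}^{2m-1}\frac1{2p+5}.$$
This entire function is nonconstant and satisfies $|E(z)|\le\cosh\sqrt{|z|}$. It has a zero, by Hadamard's factorization theorem. Hurwitz's theorem then gives a bounded sequence of zeros $z_n$ of $E_n$. Take $t=z_n/n^4$. ∎

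To remove the unknown scalings, we compare $A_n$ with a matrix that it dominates entrywise. This device is familiar from the theory of optimal scaling [1].

**Theorem 4.2.** *Let $d\ge2$ and $n\ge2$. For all nonsingular diagonal matrices $R_1$ and $R_2$,*
$$\kappa(R_1A_nR_2)\ge c\,n^{2d-2}.$$

*Proof.* We may assume that $n$ is large. Define a matrix $N$ of the same size as $A_n$ as follows. Its boundary rows are zero. Its row corresponding to row $j$ of $L$ has the single nonzero entry
$$d\,(2n^2)^{1-d}\prod_{l=1}^dD_{j_l,j_l+2},$$
in column $j+(2,\dots,2)$.

By (4.1), $|S_{m,m+2}|\ge D_{m,m+2}/(2n^2)$ for $0\le m\le n-2$. The $d$ terms that make up $L_{j,j+(2,\dots,2)}$ all have the same sign. Hence $|N|\le|A_n|$ entrywise. Since $N$ has at most one nonzero entry in each row and column,
$$\|R_1NR_2\|=\max_{j,k}|(R_1NR_2)_{jk}|\le\|R_1A_nR_2\|.$$

Take $\mathbf x=\mathbf y\otimes\dots\otimes\mathbf y$, with $\mathbf y$ from Lemma 4.1. Then $B\mathbf x=0$ and $L\mathbf x=d\,t^{d-1}(D\mathbf y)^{\otimes d}$, so
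$$A_n\mathbf x=(2n^2t)^{d-1}N\mathbf x .$$
With $\mathbf x'=R_2^{-1}\mathbf x$, it follows that
$$\|R_1A_nR_2\mathbf x'\|\le|2n^2t|^{d-1}\|R_1A_nR_2\|\,\|\mathbf x'\| .$$
The bound $|t|\le Cn^{-4}$ completes the proof. ∎

**Remark.** Measuring the condition number in weighted $\ell^2$ norms amounts to a diagonal scaling. Theorem 4.2 therefore rules out higher-dimensional versions of both the diagonal preconditioner and the higher order norms of [13, section 4].

## 5. Polygons and nonsymmetric methods

Now let $\Omega$ be a convex polygon, and fix $b\ge1$. Constants may depend on $\Omega$ and on the method.

**Definition 5.1.** A *banded scheme* consists of:

- a graded basis $\{\varphi_\alpha\}$ of $V$;
- an infinite matrix $\mathcal A$ with $\mathcal A_{\alpha\beta}=0$ for $|\ell(\alpha)-\ell(\beta)|>b$, whose sections $A_n$ on the levels at most $n$ are invertible;
- a finitely supported load vector $\mathbf g$ for each $f\in V$.

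The approximation $u_n\in V_n$ has the coefficient vector $\mathbf u_n$ that solves $A_n\mathbf u_n=\mathbf g$ on the levels at most $n$. The scheme is *consistent* if $(u_n,p)\to(u,p)$ for all $f\in V$ and all polynomials $p$, where $u$ solves (1.1). Its basis is *polynomially bounded* if $\|\varphi_\alpha\|_{L^2}\le C(1+\ell(\alpha))^\sigma$ for some $\sigma\ge0$.

The Galerkin method in a $b$-banded graded basis is a consistent banded scheme. Its load vector is finitely supported because its mass matrix is banded. Another example is the zero Dirichlet method on the triangle in [14], which is a Galerkin method up to a scaling of the rows.

### 5.1. A corner singularity

The following fact is classical in spirit [8]. We include a proof because the load must belong to $V$.

**Lemma 5.2.** *There is an $f\in V$ for which the solution of (1.1) is not in $C^\infty(\overline\Omega)$.*

*Proof.* Use polar coordinates $(r,\vartheta)$ at a corner, so that $\Omega$ is locally $0<\vartheta<\theta$. Put $\lambda=\pi/\theta>1$. Suppose that $u\in C^\infty(\overline\Omega)$.

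For a positive integer multiple $\mu$ of $\lambda$, let $u_\mu(r)$ and $f_\mu(r)$ be the integrals of $u$ and $f$ against $\sin\mu\vartheta$ over $(0,\theta)$. These functions are smooth on some interval $[0,r_0]$, and
$$r^2u_\mu''+ru_\mu'-\mu^2u_\mu=-r^2f_\mu . \tag{5.1}$$

Suppose first that $\lambda$ is not an integer. Take $\mu=\lambda$ and $f=\omega r^{2m}$, with an integer $m\ge\lambda/2$. The maximum principle gives $u_\mu>0$ for $r>0$. Comparing Taylor coefficients in (5.1) gives $u_\mu=O(r^{2m+2})$. Thus $Y=r^{-\lambda}u_\mu$ and $r^{2\lambda+1}Y'$ both tend to zero as $r\to0$. But (5.1) reads
$$(r^{2\lambda+1}Y')'=-r^{\lambda+1}f_\mu\le0 .$$
Hence $Y\le0$, a contradiction.

Suppose next that $\lambda$ is an integer. Take $\mu=3\lambda\ge6$ and $f=\omega\,l_1l_2\,l_0^{\mu-6}$. Here $l_1,l_2$ are nonzero linear forms vanishing on the rays $\vartheta=\theta/3$ and $\vartheta=2\theta/3$, and $l_0$ is a linear form that is positive in the sector. Then
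$$f=r^{\mu-2}h(\vartheta)+O(r^{\mu-1}),$$
where $h$ changes sign in $(0,\theta)$ exactly where $\sin\mu\vartheta$ does. The coefficient of $r^\mu$ on the right of (5.1) is therefore nonzero. On the left it is zero, which is again a contradiction. ∎

### 5.2. Lower bounds

**Theorem 5.3.** *Let $\Omega$ be a convex polygon.*

(i) *Every consistent banded scheme with a polynomially bounded basis satisfies*
$$\limsup_{n\to\infty}\kappa(A_n)/n>0 .$$

(ii) *For every $b$-banded graded basis of $V$, the stiffness matrices $K_n$ on the levels at most $n$ satisfy*
$$\limsup_{n\to\infty}\kappa(K_n)/n^2>0 .$$

*Proof.* Take $f$ from Lemma 5.2, and pad all vectors with zeros. Let $n\ge4b$ be so large that $\mathbf g$ is supported on the levels at most $n$. The residual $\mathbf r=\mathbf g-\mathcal A\mathbf u_n$ is then supported on the levels at most $n+b$. The vectors $\mathbf x=\mathbf u_{4n}-\mathbf u_n$ and $\mathbf y=\mathbf u_{2n}-\mathbf u_n$ satisfy
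$$A_{4n}\mathbf x=\mathbf r,\qquad A_{2n}\mathbf y=\mathbf r .$$

For (i), suppose that $\kappa(A_n)=o(n)$. Let $M$ be the diagonal cutoff that equals $1$ up to level $n+b$, equals $0$ from level $2n-b$ onwards, and is linear in the level in between. Its slope is at most $2/n$ in modulus.

The commutator $\mathcal AM-M\mathcal A$ has nonzero entries only in rows and columns of level at most $2n$. Its $p$th block diagonal has norm at most $(2|p|/n)\|A_{2n}\|$. Summing over $|p|\le b$, we find that $\mathbf e=(\mathcal AM-M\mathcal A)\mathbf x$ satisfies
$$\|\mathbf e\|\le\frac{2b(b+1)}n\|A_{2n}\|\,\|\mathbf x\| .$$
Since $M\mathcal A\mathbf x=M\mathbf r=\mathbf r$, we have
$$A_{4n}(M\mathbf x-\mathbf x)=\mathbf e,\qquad A_{2n}(M\mathbf x-\mathbf y)=\mathbf e .$$
Using $\|A_{2n}\|\le\|A_{4n}\|$, we obtain
$$\|\mathbf x-\mathbf y\|\le\varepsilon_n\|\mathbf x\|,\qquad \varepsilon_n=\frac{2b(b+1)}n\big(\kappa(A_{2n})+\kappa(A_{4n})\big)\to0 .$$
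For large $n$, the triangle inequality gives
$$\|\mathbf u_{4n}-\mathbf u_{2n}\|\le\frac{\varepsilon_n}{1-\varepsilon_n}\|\mathbf u_{2n}-\mathbf u_n\|. \tag{5.2}$$
Iterating (5.2) over $n=2^j$ and using the polynomial bound on the basis, we conclude that
$$\|u_{2^{j+1}}-u_{2^j}\|_{L^2}=O(2^{-pj})\qquad\text{for every }p. \tag{5.3}$$

For (ii), suppose that $\kappa(K_n)=o(n^2)$. Apply $m=\lfloor n/b\rfloor$ steps of the conjugate gradient method to $K_{4n}\mathbf x=\mathbf r$, starting from zero. The iterate lies in the span of $\mathbf r,\dots,K_{4n}^{m-1}\mathbf r$, so it is supported on the levels at most $2n$.

Now $u_{2n}$ is the best approximation to $u_{4n}$ from $V_{2n}$ in the energy norm. The standard error bound for conjugate gradients therefore gives
$$\|u_{4n}-u_{2n}\|_a\le2\exp\!\big(-2m/\sqrt{\kappa(K_{4n})}\big)\,\|u_{4n}-u_n\|_a .$$
The factor tends to zero. We obtain the analogue of (5.2) in the energy norm, and (5.3) follows by the Poincaré inequality.

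In either case, we finish with Markov's inequality. On a convex polygon it gives $\|v\|_{C^q}\le C_qm^{2q+2}\|v\|_{L^2}$ for $v\in\Pi_m$ and $m\ge1$. By (5.3), the sequence $u_{2^j}$ converges in $C^q(\overline\Omega)$ for every $q$. Consistency identifies its limit as $u$, which contradicts Lemma 5.2. ∎

### 5.3. Both exponents are attained

**Proposition 5.4.** *On the square, the basis $\varphi_k=\eta_k/\|\eta_k\|_a$ has $\kappa(K_n)\le10(n+1)^2$. It is also the basis of a consistent banded scheme with $b=2$ and $\kappa(A_n)\le\sqrt{10}\,(n+1)$.*

*Proof.* The stiffness matrix has unit diagonal and at most five nonzero entries in each row, so $\|K_n\|\le5$. By (2.1), $\|\eta_k\|_a^2\le2(\rho_1(k)+\rho_2(k))$. It follows from (2.1) and (2.2) that
$$\sum_{|k|\le n}\|\eta_k\|_a^2\,\hat w_k^2\le2(n+1)^2\|w\|_a^2,\qquad w\in H^1_0(\Omega). \tag{5.4}$$
This proves the first claim.

For the second, define
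$$Z_j=\{w\in H_0^1(\Omega):\ \hat w_k=0\text{ for }|k|<j\}.$$
Equivalently, $Z_j$ consists of the functions in $H_0^1(\Omega)$ that are $L^2$-orthogonal to $\Pi_{j-1}$. The space $Z_{j+1}$ has codimension $j+1$ in $Z_j$. Choose an $a$-orthonormal basis $\{\xi_\alpha\}_{|\alpha|=j}$ of its $a$-orthogonal complement in $Z_j$, and set
$$\mathcal A_{\alpha k}=a(\xi_\alpha,\varphi_k)=-(\xi_\alpha,\Delta\varphi_k),\qquad g_\alpha=(f,\xi_\alpha).$$
The entry $\mathcal A_{\alpha k}$ vanishes for $|k|>|\alpha|$, because then $\varphi_k\in Z_{|\alpha|+1}$. It vanishes for $|k|<|\alpha|-2$, because $\Delta\varphi_k\in\Pi_{|k|+2}$. Similarly, $g_\alpha=0$ for $|\alpha|>\deg f$.

Let $v=\sum_{|k|\le n}y_k\varphi_k$, and let $w$ be its $a$-orthogonal projection onto the $a$-orthogonal complement of $Z_{n+1}$. Then $\|A_n\mathbf y\|=\|w\|_a$, and $w$ has the same coefficients as $v$ up to level $n$. By (5.4),
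$$\frac{\|\mathbf y\|}{\sqrt2\,(n+1)}\le\|A_n\mathbf y\|\le\|v\|_a\le\sqrt5\,\|\mathbf y\| .$$
Finally, the discrete equations say that $u-u_n\in Z_{n+1}$. Hence $(u_n,p)=(u,p)$ for all $p\in\Pi_n$, and the scheme is consistent. ∎

The basis in Proposition 5.4 is bounded in $L^2$, so both parts of Theorem 5.3 apply to it.

## 6. Future work

On the cube, we have determined the best conditioning available to a degree-banded Galerkin method, for all bandwidths $2d\le b\le n$ and in every dimension. Several related questions remain open.

The bounds of Theorem 5.3 hold along a subsequence, and we have shown their sharpness only on the square. It is natural to ask whether (1.2) holds on the simplex. This would require a replacement for Lemma 3.1 in terms of orthogonal polynomials on the simplex.

The nonsymmetric scheme of Proposition 5.4 has implicitly defined test functions, and we have not made its conversion matrix $((\xi_\alpha,\varphi_k))$ banded. An explicit scheme with banded conversion and condition number $O(n)$ would be of practical interest. We also do not know whether some diagonal scaling attains the bound of Theorem 4.2.

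Finally, the ball admits a banded basis with bounded condition number, while no convex polygon does. It would be interesting to characterize the domains with algebraic boundary that admit one. The deltoid, which was suggested in [13], is a natural first case.
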